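# A short proof of the properties of causal strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janzing, Balduzzi, Grosse-Wentrup and Schölkopf measure the strength of a set of arrows in a causal DAG by the relative entropy between the joint distributions before and after the arrows are cut. Their main result says that this measure satisfies five postulates, P0–P4. It includes theorems on majorization of observed dependence, additivity, locality and monotonicity.

We derive P0–P3 and these four properties, with no additional hypothesis, by substituting three distributions into one elementary identity.

The remaining claim, heredity (P4), is false as stated, and we give a counterexample on three bits. We prove it when the parents' values can occur in all combinations, and we determine exactly which parent distributions guarantee it.

## 1. Introduction

To decide whether an arrow in a causal model is negligible, one needs a number that expresses its strength. Janzing et al. [8] obtain such a number by cutting the arrow and comparing the resulting distribution with the original one. They justify the choice by verifying a list of postulates. This note simplifies that verification and corrects one part of it.

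We use their setting. Let $G$ be a directed acyclic graph (DAG) whose nodes $X_1,\dots,X_n$ take finitely or countably many values. Densities are treated in Appendix A.2. The node $X_j$ has parents $PA_j$ and a *mechanism* $k_j(x_j|pa_j)$, which is a probability distribution in $x_j$ for each $pa_j$. The joint distribution is

$$P(x_1,\dots,x_n)=\prod_j k_j(x_j|pa_j). \tag{1}$$

Thus $k_j(x_j|pa_j)=P(x_j|pa_j)$ whenever $P(pa_j)>0$. As in [8], the model also specifies $k_j$ at parent values of probability zero. These values turn out to matter for heredity.

The only outside fact our proofs use is Gibbs' inequality [5, Theorem 2.6.3]: for probability distributions $p,q$, the relative entropy $D(p\|q)=\sum p\log(p/q)$ is nonnegative, and it vanishes exactly when $p=q$.

### 1.1. Related work

*The original proof.* Section 4.3 and Appendices A.1–A.3 of [8] treat the properties separately. Majorization is proved by expanding a relative entropy. P0 is deduced from it through the ordered Markov condition and the contraction rule for conditional independence. Locality and additivity use two chain-rule computations. Monotonicity uses a further computation, which shows that three local distributions form a Pythagorean triple. We know of no other proof of this collection of results. For a single arrow, the cutting operation goes back to Ay and Krakauer [1].

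*Projection onto a graphical model.* Our Lemma 2 is classical, and we claim no novelty for it. For one node it is a conditional form of Topsøe's identity [11]. For trees it is implicit in Chow and Liu [4] and explicit in [2, Theorem 1] and [3, Lemma 3.3]; for DAGs see [6, Section 4.2] and [7]. The expansion in Appendix A.1 of [8] is essentially the case where $Q$ is the post-cutting distribution. The simplification comes from leaving $Q$ free, which makes the other computations unnecessary, and from reading P0 directly off the equality case of Gibbs' inequality.

*Heredity.* This property is asserted without restriction in [8, Theorem 5(d)] and is quoted in later work, for instance [10, Section 2.3.2]. We are not aware of an earlier counterexample. Ours borrows the use of two identical parents from Steudel's example against monotonicity [8, Example 3].

## 2. Postulates for causal strength

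Write $\mathfrak C_S$ for the strength of a set $S$ of arrows, and $G_S$ for the graph $G$ without these arrows. The requirements of [8] are the following.

**P0.** *Causal Markov condition:* $\mathfrak C_S=0$ implies that $P$ is Markov for $G_S$. That is, each node is independent of its nondescendants in $G_S$, given its parents in $G_S$.

**P1.** *Mutual information:* For the two-node graph $X\to Y$, one has $\mathfrak C_{X\to Y}=I(X;Y)$.

**P2.** *Locality:* The mechanism of $Y$ and the distribution $P(PA_Y)$ determine $\mathfrak C_{X\to Y}$.

**P3.** *Quantitative causal Markov condition:* $\mathfrak C_{X\to Y}\ge I(X;Y|Z)$, where $Z$ collects the other parents of $Y$.

**P4.** *Heredity:* For $S\subset T$, $\mathfrak C_T=0$ implies $\mathfrak C_S=0$.

## 3. The strength of causal arrows

### 3.1. Definitions

For a tuple $w$ of values of some of the nodes, let $\pi(w)$ be the product of their individual marginal probabilities under $P$. Given $S$, split $PA_j$ into $A_j$, the parents whose arrow to $X_j$ lies in $S$, and $B_j$, the other parents.

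**Definition 1** (Cutting and ignoring arrows [8]). Put

$$k_j^S(x_j|b_j):=\sum_{a_j}\pi(a_j)\,k_j(x_j|a_j,b_j),\qquad p_j^S(x_j|b_j):=P(x_j|b_j),$$

where $p_j^S(\cdot|b_j)$ is an arbitrary distribution if $P(b_j)=0$. Let $P_S:=\prod_j k_j^S$ and $\tilde P_S:=\prod_j p_j^S$. The *causal strength* and the *observed influence* of $S$ are

$$\mathfrak C_S:=D(P\|P_S),\qquad \mathfrak O_S:=D(P\|\tilde P_S).$$

**Definition 2** (Independent sources and gaps). The set $S$ has *independent sources* if $P(a_j,b_j)=\pi(a_j)P(b_j)$ for all $j$ and all values. A *gap* of $X_j$ is a tuple $pa_j$ with $P(pa_j)=0<\pi(pa_j)$.

A gap is thus a combination of parent values that occur separately but never together. A strictly positive distribution has no gaps.

We say that $Q$ *factorizes along* $G_S$ if $Q=\prod_j q_j(x_j|b_j)$ for some probability kernels $q_j$. The three examples we need are

$$\tilde P_S,\qquad P_S,\qquad P_T\ \text{ for any } T\supset S.$$

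The last one qualifies because $k_j^T$ depends on only a subset of the parents $B_j$.

For kernels $f,g$ from some or all of $PA_j$ to $X_j$, we write

$$D[f\|g]:=\sum_{pa_j}P(pa_j)\,D\bigl(f(\cdot|pa_j)\,\|\,g(\cdot|pa_j)\bigr).$$

This is nonnegative, and it vanishes exactly when $f=g$ at every $pa_j$ of positive probability.

### 3.2. Properties of causal strength

The first lemma is standard [9]. We include its proof for completeness.

**Lemma 1** (Markov condition). *If $Q$ factorizes along $G_S$, then $Q$ is Markov for $G_S$.*

*Proof.* Sum out the proper descendants of $X_j$ in $G_S$, children before parents. What remains is $q_j(x_j|b_j)$ times a function of the nondescendants alone. So $q_j(\cdot|b_j)$ is the conditional distribution of $X_j$ given its nondescendants. ∎

**Lemma 2** (Distance to a factorizing distribution). *If $Q=\prod_j q_j$ factorizes along $G_S$, then*

$$D(P\|Q)=\sum_j D[k_j\|q_j]=\sum_j I(X_j;A_j|B_j)+\sum_j D[p_j^S\|q_j]. \tag{2}$$

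*Proof.* Take expectations under $P$ in

$$\log\frac PQ=\sum_j\log\frac{k_j}{q_j}=\sum_j\log\frac{k_j}{p_j^S}+\sum_j\log\frac{p_j^S}{q_j}.$$

Each expectation is, by definition, the corresponding term of (2). Every ratio $r$ in the display has an almost surely positive numerator and satisfies $\mathbb E[1/r]\le1$. Hence the negative part of $\log r$ is integrable, and the expectations add even if some are $+\infty$. ∎

**Theorem 3** (Properties of causal strength). *Let $S\subset T$ be sets of arrows, and let $S_j$ consist of the arrows of $S$ that point to $X_j$.*

(a) Majorization. *We have $\mathfrak O_S=\sum_j I(X_j;A_j|B_j)$ and*

$$\mathfrak C_S=\mathfrak O_S+\sum_j D[p_j^S\|k_j^S]\ \ge\ \mathfrak O_S. \tag{3}$$

*If $S$ has independent sources, the last sum vanishes.*

(b) Additivity and locality. *We have $\mathfrak C_S=\sum_j\mathfrak C_{S_j}$, where $\mathfrak C_{S_j}=D[k_j\|k_j^S]$ is determined by $k_j$ and $P(PA_j)$.*

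(c) Monotonicity. *We have $\mathfrak O_S\le\mathfrak C_T$. If $S$ has independent sources, then $\mathfrak C_S\le\mathfrak C_T$.*

(d) Heredity. *If $\mathfrak C_T=0$ and no target of an arrow in $S$ has a gap, then $\mathfrak C_S=0$.*

(e) Postulates. *P0–P3 hold in every model. P4 holds in every model without gaps.*

*Proof.* (a) In (2), the choice $Q=\tilde P_S$ gives the formula for $\mathfrak O_S$, and $Q=P_S$ then gives (3). With independent sources, $P(a_j|b_j)=\pi(a_j)$, so $p_j^S=k_j^S$ wherever $P(b_j)>0$.

(b) For $Q=P_S$, the first equality in (2) reads $\mathfrak C_S=\sum_jD[k_j\|k_j^S]$. The $j$th term involves only $S_j$, $k_j$ and $P(PA_j)$, and it is zero if $S_j$ is empty. It therefore equals $\mathfrak C_{S_j}$.

(c) Take $Q=P_T$ in (2), drop the last sum, and apply (a).

(d) Let $X_j$ be a target of $S$. By (b) applied to $T$, we have $k_j=k_j^T$ wherever $P(pa_j)>0$. As there is no gap, this holds on the whole product set $\{\pi(pa_j)>0\}$. On that set $k_j$ therefore does not depend on $a_j$, and averaging over $a_j$ leaves it unchanged. So $k_j^S=k_j$ there, and (b) gives $\mathfrak C_S=0$.

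(e) If $\mathfrak C_S=0$, then $P=P_S$, which is Markov for $G_S$ by Lemma 1. This is P0. For a single arrow $X\to Y$, with $Z$ the other parents of $Y$, part (a) reads

$$\mathfrak C_{X\to Y}=I(X;Y|Z)+D\bigl[P(Y|Z)\,\|\,P_{X\to Y}(Y|Z)\bigr], \tag{4}$$

and the last term vanishes if $X$ and $Z$ are independent. This gives P3 and, for empty $Z$, P1. Finally, P2 is contained in (b), and P4 for models without gaps is (d). ∎

**Remark 1** (Correspondence with the original statements). Equation (3) is Theorem 2 of [8], with the sum over parent values made explicit, and (4) is Theorem 4 there. Part (b) contains Lemmas 3 and 6 and Theorem 5(a),(b) of [8]. Part (c) contains Theorem 5(c), and does not require the arrows to share a target. Only part (d) has a hypothesis that is absent from [8].

### 3.3. Examples and limits of heredity

*Failure of heredity.* The hypothesis in (d) cannot be dropped.

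**Example 1** (Two gaps that cancel). Take the DAG with arrows $Z\to X$, $Z\to Y$ and $X\to Y$. Let $Z$ be a fair bit and $X=Z$. An independent fair coin decides whether $Y=X$ or $Y=1-Z$, so that

$$k_Y(1|x,z)=\frac{1+x-z}{2}.$$

This equals $1/2$ at both observed inputs, $(0,0)$ and $(1,1)$.

Let $T=\{X\to Y,\,Z\to Y\}$. Averaging over independent fair bits $x,z$ gives $k_Y^T(1)=1/2$. Hence $P_T=P$.

Let $S=\{X\to Y\}$. Averaging over $x$ alone gives $k_Y^S(1|z)=3/4-z/2$, which is $3/4$ or $1/4$. Therefore

$$\mathfrak C_T=0,\qquad \mathfrak C_S=\frac12\log\frac{1/2}{3/4}+\frac12\log\frac{1/2}{1/4}=\frac12\log\frac43>0.$$

This refutes Theorem 5(d) of [8]. The argument in Appendix A.3 of that paper obtains an equality for parent pairs of positive probability and then averages it over all values of one parent. That average can include gaps, where the equality need not hold.

*The exact range of heredity.* By Theorem 3(b), it suffices to consider arrows into one node $Y$. Given sets $S\subset T$ of such arrows, split $PA_Y=(A,U,B)$ into the sources of $S$, the sources of $T\setminus S$, and the remaining parents.

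**Theorem 4** (Characterization of heredity). *Fix $P(PA_Y)$, and let $Y$ have at least two possible values. The following are equivalent:*

(i) *Some mechanism for $Y$ gives $\mathfrak C_T=0<\mathfrak C_S$.*

(ii) *The node $Y$ has gaps $(a,u,b)$ and $(a',u',b)$ with $u\ne u'$ and $P(u,b)>0$.*

*Consequently, P4 holds for all mechanisms of $Y$ and all sets of arrows into $Y$ if and only if $Y$ has at most one gap.*

The proof is in Appendix A.1.

*Deterministic mechanisms.* The noise in Example 1 is necessary. Suppose that $k_Y$ is deterministic and $\mathfrak C_T=0$. For each $b$ with $P(b)>0$, the mixture $k_Y^T(\cdot|b)$ is then a point mass. All its components $k_Y(\cdot|a,u,b)$ with $\pi(a,u)>0$ must be that same point mass, and so $\mathfrak C_S=0$. This is why the logical gates examined in [8] do not reveal the failure.

*Consistency of the postulates.* All five postulates can still be met in every model. Put

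$$\mathfrak C^*_S:=\max_{R\subset S}\mathfrak C_R .$$

This quantity is monotone in $S$, which gives P4. It is at least $\mathfrak C_S$, which gives P0. It agrees with $\mathfrak C$ on single arrows, which gives P1–P3.

## 4. Conclusions

Observed influence is the smallest relative entropy from $P$ to a distribution that factorizes along $G_S$. Cutting $S$, or any larger set, produces one such distribution. Identity (2) expresses this node by node, and majorization, additivity, locality and monotonicity are special cases of it.

Heredity cannot be proved in the generality claimed in [8], because cutting arrows evaluates a mechanism at inputs that never occur. Two such inputs can cancel under a larger cut and fail to cancel under a smaller one. Theorem 4 shows that this is the only obstruction.

## Appendix: Proofs and further properties

### A.1. Proof of Theorem 4

We write $k$ for the mechanism of $Y$. Changing it does not affect $P(PA_Y)$. By Theorem 3(b), $\mathfrak C_T=0$ means that $k=k^T$ at every parent value of positive probability, and likewise for $S$.

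*(i) implies (ii).* Under (i), there are $y,u,b$ with $P(u,b)>0$ and $k^S(y|u,b)\neq k^T(y|b)$. For values $v$ of $U$, put

$$g(v):=k^S(y|v,b)-k^T(y|b)=\sum_a\pi(a)\bigl[k(y|a,v,b)-k^T(y|b)\bigr].$$

The definition of $k^T$ gives $\sum_v\pi(v)g(v)=0$. Since $\pi(u)g(u)\ne0$, there is a $u'\ne u$ with $\pi(u')g(u')\ne0$. Each of the sums $g(u)$ and $g(u')$ has a nonzero term. Such a term comes from a parent value at which $\pi>0$ and $k\ne k^T$. Because $\mathfrak C_T=0$, that value is a gap.

*(ii) implies (i).* Call the two gaps $w=(a,u,b)$ and $w'=(a',u',b)$. Let $k$ be supported on two values $0,1$ of $Y$, with

$$k(1|w)=\frac{1+\pi(w')}2,\qquad k(1|w')=\frac{1-\pi(w)}2,\qquad k(1|\cdot)=\frac12\ \text{ elsewhere.}$$

Since $\pi(a,u)\pi(w')=\pi(a',u')\pi(w)$, the two deviations cancel in $k^T$. Thus $k^T(1|\cdot)=1/2$ everywhere, and $\mathfrak C_T=0$. On the other hand, $u\ne u'$ gives

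$$k^S(1|u,b)=\frac{1+\pi(a)\pi(w')}2>\frac12 .$$

Since $P(u,b)>0$, some parent value $(a'',u,b)$ has positive probability. There $k(1|a'',u,b)=1/2$, so $\mathfrak C_S>0$.

*The last assertion.* Condition (ii) requires two distinct gaps. Conversely, two distinct gaps differ in the value of some single parent $U$. Let $T$ contain all arrows into $Y$, and let $S=T\setminus\{U\to Y\}$. Then $B$ is empty and $P(u)=\pi(u)>0$, so (ii) holds. ∎

### A.2. Densities

Suppose that the mechanisms are jointly measurable densities with respect to σ-finite measures on the state spaces. Lemmas 1 and 2 and Theorem 3 hold with the same proofs, with sums over values read as integrals and pointwise equalities read almost everywhere.

In Theorem 3(d), the hypothesis becomes that the gaps form a $\pi$-null set. Then $k_j=k_j^T$ holds $\pi$-almost everywhere, and Fubini's theorem gives $k_j^S=k_j$ $\pi$-almost everywhere. The same holds $P$-almost everywhere, because all marginal densities are $P$-almost surely positive. In particular, nondegenerate linear Gaussian models satisfy all of P0–P4.
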